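# Restoring Agility in Online Model Selection: Readmitting Large Learning Rates via Optimal Probation

Claude

*Autonomous unpublished manuscript*

## Abstract

Takemura, Matsuno and Sakuma make large learning rates safe by excluding those that have caused too much regret. An excluded rate does not return when the data calm down. We ask how soon it can return, that is, how well the regret on every interval can be bounded using the loss scale of that interval alone. Known interval bounds have logarithmic overhead, but they refer to a global scale. We show that with the local scale the overhead is polynomial, and we determine its leading constant. Let $b_t$ be the range of the losses in round $t$ of $T$. The smallest $\beta$ for which regret $\beta(\sum_{t\in I}b_t^2)^{1/2}$ is attainable on all intervals $I$ is $(1+o(1))(T/3)^{1/4}$. The smallest adaptation lag, defined as the coefficient of $\max_{t\in I}b_t$ in a second-order bound, is $(1+o(1))\sqrt T$. We also determine the trade-off between static and interval regret. The upper bounds come from an optimistic algorithm that readmits large rates gradually. A second schedule replaces $\sqrt T$ by a data-dependent count of shocks.

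## 1 Introduction

A data stream can drift in two ways. The best model can change, and so can the size of the differences between models. A faulty sensor or a market shock produces a few very large losses, after which the models again differ by small amounts. An online model selector should then resume reacting to small differences, which requires a large learning rate.

Let $b_t$ be the range of the losses of $K$ experts in round $t$. For an interval $I$, write $V_I=\sum_{t\in I}b_t^2$ and $G_I=\max_{t\in I}b_t$. Scale-free algorithms have static regret $O(\sqrt{V_{[T]}\log K})$ without prior information about the ranges [1, 7, 15]. Adaptive algorithms control the regret $R_I$ on every interval [6, 10, 11]. Second-order methods give $R_I=\tilde O(\sqrt{V_I}+G)$, where $G$ bounds the range over the *whole* stream [4, 9, 19]. The standard treatment of an unknown $G$ is to track its running maximum [2, 3, 14].

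The term $G$ comes from a cap of order $1/G$ on the learning rate. Takemura et al. [18] identify this cap as a cause of adaptation lag. They replace it by a safeguard that charges each rate for its unstable updates and excludes it once the charge exceeds a budget. However, no stretch of stable rounds brings an excluded rate back. Like the running maximum, the safeguard never forgets a shock.

*How soon can a large learning rate be readmitted?* To state this question for arbitrary algorithms, we ask for interval regret bounds in which no loss outside the interval appears. For $\log K=o(T^{1/4})$, we obtain the following answers.

1. **Multiplicative price.** The best factor in $R_I\le\beta\sqrt{V_I}$ is $\beta=(1+o(1))(T/3)^{1/4}$.
2. **Adaptation lag.** The best coefficient in $R_I\le O(\sqrt{V_I\log(KT)})+L\,G_I$ is $L=(1+o(1))\sqrt T$. With $G$ in place of $G_I$, a logarithmic coefficient suffices.
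3. **Robustness versus agility.** If the factor is $\alpha$ for static regret and $\beta\ge\alpha$ for interval regret, the optimal pairs asymptotically satisfy $\alpha^2(2\beta^2-\alpha^2)=T/3$ when $\alpha\gg\log(KT)$.
4. **Benign streams.** A lag of $O(H+\log(KT))$ is attainable without knowing $H$. Here $H\le\sqrt T$ is the largest $h$ such that the stream has $h$ calm stretches of length $h$, each ended by a shock.

The coefficient $L$ is measured in rounds. If one of two models wins by a fixed margin throughout $I$, then $R_I/G_I$ is the total weight placed on the other.

Our algorithm puts a rate on *probation* after a shock. In the schedule that attains the first bound, a rate that has been safe for $a$ rounds at time $t$ is admitted with weight $\min\{1,\sqrt a/(12t)^{1/4}\}$. The matching adversary punishes faster readmission with another shock. It answers slower readmission by moving the game to a smaller scale.

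Several ingredients have precedents. The weight update combines Squint [12], the optimistic fixed point of Wei et al. [19], and sleeping experts [8]. A discounted scale estimate appears in work on discounted regret [20]. Small losses followed by a large opposing loss are used in the counterexample to Adam [17] and in lower bounds for unbounded domains [5, 13].

The closest impossibility result is due to Chen et al. [2], who rule out interval bounds in terms of the comparator's own errors. Our lower bound allows dependence on the losses of *all* experts in the interval, so the obstruction is different. Pasteris et al. [16] give optimal bounds summed over a segmentation, for a known global range and without guarantees on individual intervals. To our knowledge, neither the polynomial rates above nor their constants were known.

## 2 Preliminaries

Let $K,T\ge2$. We write $\Delta_K$ for the simplex, $\mathbf e_i$ for its vertices, and $\operatorname{rg}(x)=\max_i x(i)-\min_i x(i)$. Intervals are sets of consecutive integers, and a *prefix* is an interval starting at round 1.

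We use the protocol of [18] without a bound on the losses. In round $t$, the learner receives a prediction $m_t\in\mathbb R^K$, chooses $p_t\in\Delta_K$, and observes $\ell_t\in\mathbb R^K$. Put
$$
r_t=\ell_t-m_t,\qquad b_t=\max\{\operatorname{rg}(\ell_t),\operatorname{rg}(r_t)\},
$$
and set $b_t=0$ for $t\le0$. For an interval $I\subseteq[T]$, define $V_I$ and $G_I$ as above, and let
$$
R_I=\max_{i\in[K]}\sum_{t\in I}\langle\ell_t,p_t-\mathbf e_i\rangle,\qquad Q_I=\sum_{t\in I}\operatorname{rg}(r_t)^2\le V_I .
$$

When $m_t=0$, as in all our lower bounds, $b_t$ is the loss range and $Q_I=V_I$. The scale cannot depend on the errors alone. A bound that vanishes on every exactly predicted round forces the learner to minimize $\langle m_t,p\rangle$, and misleading predictions then cause linear regret.

We treat the multiplicative price and the lag together. Fix $q\in[1,2]$ with conjugate exponent $q'$, and define
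$$
N(E)=\big\|(b_t)_{t\in E}\big\|_{q'},\qquad \phi(x)=(1-x^{1/q})^q,\qquad c=\Big(\int_0^1\phi(x)\,dx\Big)^{-1}=\binom{2q}{q}\in[2,6].
$$
For $q=1$, we have $N(I)=G_I$ and $c=2$. For $q=2$, we have $N(I)=\sqrt{V_I}$ and $c=6$. In all cases $G_I\le N(I)\le\sqrt T\,G_I$. Finally, let
$$
\Lambda=\ln\big(KT(3\log_2T+3)\big)>3 .
$$

The algorithm of [18] keeps a weight for each pair of an expert $i$ and a rate $\eta$. The penalty of $\eta$ changes only in rounds where $32\eta|r_t(i)|>1$ for some $i$, and $\eta$ is active while its penalty is at most 1. For losses in $[0,1]$ and $m_t=0$, its regret to expert $i$ is $O\big(\sqrt{\log(KT)\sum_t\ell_t(i)^2}+\log(KT)\big)$, up to $\log\log T$ factors [18, Theorem 2]. We will see that this guarantee by itself prevents timely readmission.

## 3 Proposed Algorithm

A *schedule* specifies, before round $t$, a finitely supported distribution $\pi_t$ over probation lengths $a\in\{1,2,\dots\}$. The *window* of length $a$ is $[t-a,t-1]$.

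**Algorithm 1: Optimistic Weighting with Probation**

*Input:* $T$, $q\in[1,2]$, a margin $\gamma\in[2,T]$, and a schedule.

Initialize $w_1(i,\eta)=0$ for $i\in[K]$ and $\eta\in\{2^j:j\in\mathbb Z\}$. For $t=1,\dots,T$:

1. Receive $m_t$. For each $a$ in the support of $\pi_t$, set
$$\tau_t^a=\gamma N([t-a,t-1]),\qquad \mathcal J_t^a=\{\eta:2\eta\tau_t^a\le1\}.$$
2. Find $p_t^a\in\Delta_K$ such that
$$p_t^a(i)\propto\sum_{\eta\in\mathcal J_t^a}\eta\,w_t(i,\eta)\exp\big(\eta\langle m_t,p_t^a-\mathbf e_i\rangle\big).$$
If all these weights vanish, take $p_t^a$ uniform.
3. Play $p_t=\sum_a\pi_t(a)p_t^a$ and observe $\ell_t$.
4. With $x_t^a(i)=\langle\ell_t,p_t^a-\mathbf e_i\rangle$ and $z_t^a(i)=\langle r_t,p_t^a-\mathbf e_i\rangle$, set
$$g_t^a(i,\eta)=\mathbf 1[\eta\in\mathcal J_t^a,\ b_t\le\tau_t^a]\,\big(\eta x_t^a(i)-\eta^2z_t^a(i)^2\big).$$
5. Update
$$w_{t+1}(i,\eta)=w_t(i,\eta)\exp\Big(\sum_a\pi_t(a)g_t^a(i,\eta)\Big)+\mathbf 1\Big[\tfrac1{4T^3}\le\eta b_t\le1\Big].$$

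Algorithm 1 differs from the safeguard of [18] in three respects. First, admission depends on a recent window, so an excluded rate can return. Second, an update is skipped after an *overflow*, meaning $b_t>\tau_t^a$. Third, fresh weight goes to rates near the current scale, so the grid needs no fixed endpoints.

We use two schedules.

**Gradual schedule.** Choose $\sigma_0\ge0$ and set
$$
\sigma_t=\sqrt{\sigma_0^2+2t/c},\qquad A_t=c\,\sigma_t,\qquad \pi_t(\{1,\dots,a\})=\min\{1,(a/A_t)^{1/q}\}. \tag{1}
$$
A larger $\sigma_0$ favors static regret over interval regret.

**Back-off schedule.** Take $q=1$, and let $\pi_t$ be the point mass at $h_t$, with $h_1=1$. A *strike* is an overflow whose window contains no earlier strike. Set $h_{t+1}=h_t+1$ after a strike and $h_{t+1}=h_t$ otherwise.

Step 2 is a scalar problem. Substituting a number $\nu$ for $\langle m_t,p_t^a\rangle$ on its right-hand side gives a distribution $p(\nu)$. The continuous map $\nu\mapsto\langle m_t,p(\nu)\rangle$ sends $[\min_i m_t(i),\max_i m_t(i)]$ into itself, so it has a fixed point. We analyze the exact solution, which is $\nu=0$ when $m_t=0$.

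Only $O(\log(T\kappa))$ rates ever have positive weight, where $\kappa$ is the ratio of the largest to the smallest positive $b_t$. Each round needs one scalar problem for each distinct admitted subset of these rates.

## 4 Regret Analysis

Complete proofs are in Appendix A. The following lemma reduces the analysis to the choice of schedule.

**Lemma 1.** *Fix an interval $I$. For $t\in I$, let*
$$
\mu_t=\pi_t\big(\{a:\ \tau_t^a>\gamma N(I)\ \text{ or }\ b_t>\tau_t^a\}\big).
$$
*Under any schedule, Algorithm 1 satisfies*
$$
R_I\le\sum_{t\in I}\mu_tb_t+3\sqrt{\Lambda Q_I}+5\gamma\Lambda N(I).
$$

The two events in $\mu_t$ pull in opposite directions. A long window may still contain a shock from before $I$, while a short window may overflow. The gradual schedule balances these costs for all starting points of $I$ at once.

**Theorem 2 (Interval Regret in the Worst Case).** *With the gradual schedule, every interval $I=[t_1,t_2]$ satisfies*
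$$
R_I\le\Big[\Big(1+\frac2\gamma\Big)\sigma_{t_2}^{1/q}+6\gamma\Lambda\Big]N(I)+3\sqrt{\Lambda Q_I}.
$$
*If $I$ is a prefix, $\sigma_{t_2}$ may be replaced by $\sigma_{t_2}-\sigma_0$.*

Streams with few shocks allow much faster readmission. Define the *shock index* $H$ as the largest $h\ge0$ such that $[T]$ contains $h$ disjoint blocks $[t-h,t]$, each satisfying
$$
b_t>\gamma\max_{t-h\le s<t}b_s .
$$
Then $H\le\sqrt T$. Also, $H$ is at most the number of rounds $t\ge2$ with $b_t>\gamma b_{t-1}$.

**Theorem 3 (Interval Regret for Benign Streams).** *With the back-off schedule, every interval satisfies*
$$
R_I\le3\sqrt{\Lambda Q_I}+5\gamma\Lambda G_I+3\min\Big\{(2H+2)G_I,\ \sqrt{(2H+2)V_I}\Big\}.
$$

For $\gamma=2$, this is $O(\sqrt{\Lambda Q_I}+(\Lambda+H)G_I)$. Thus $O(\log T)$ shocks of arbitrary size leave the lag logarithmic. In bounds based on the global range, a single shock enlarges the additive term on every later interval.

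We next turn to lower bounds. They hold for every $K\ge2$, with $m_t=0$ and losses in $[0,1]$, even if the learner knows $T$. They also hold for the expected regret of randomized learners on fixed sequences, because $\mathbb E[p_t]$ defines a deterministic learner. Two loss magnitudes already force a polynomial price.

**Theorem 4 (Necessity of a Long Probation).** *Let $n,k\ge1$ be integers with $nk\le T$. For every learner, there is a sequence with $b_t\in\{1,\frac1{2n}\}$ on which at least one of the following holds.*

*(i) In $n$ consecutive rounds, $\ell_t=(\frac1{2n},0,\dots,0)$ and $p_t(1)>\frac12$.*

*(ii) Some prefix $I$ has $R_I\ge k/4$ and $V_I\le2k$.*

**Remark 1 (Consequence for the existing safeguard).** A static guarantee $R_I\le D\sqrt{V_I}+D^2$ rules out (ii) once $k\ge64D^2$. On these sequences, the guarantee of [18] has this form with $D^2=\tilde O(1)$. It extends to prefixes by padding with zero losses. Hence that algorithm can be made to favor a consistently worse model for $\tilde\Omega(T)$ consecutive rounds, and so can any modification that keeps its guarantee. Our bounds therefore do not dominate those of [18]: faster recovery necessarily weakens the second-order static bound.

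Using more magnitudes gives the exact constants.

**Theorem 5 (Optimality of Gradual Probation).** *Fix $q\in[1,2]$.*

*(a) Let $0\le\alpha\le\beta$. If a learner guarantees $R_I\le\alpha N(I)$ on all prefixes and $R_I\le\beta N(I)$ on all intervals, then*
$$
(\alpha^q+4)(2\beta^q-\alpha^q+4)\ge 2T/c .
$$

*(b) If a learner guarantees $R_I\le D\sqrt{V_I}+\beta N(I)$ on all intervals, where $D=o(T^{1/4})$, then*
$$
\beta\ge(1-o(1))(2T/c)^{1/(2q)} .
$$

*Proof sketch.* The adversary maintains an interval on which $(R_I/N(I))^q$ is about $S$. It then favors the other expert at a much smaller scale, for up to about $cS$ rounds. If the learner follows faster than (1) prescribes, a large loss increases $S$. Otherwise, the small losses form an interval with a larger value than $S$, and the adversary continues at that scale. Either way, $S$ grows by about $1/(cS)$ per round and reaches $\sqrt{2T/c}$.

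**Corollary 6 (Optimal Constants).** *Let $T\to\infty$ with $\log K=o(T^{1/4})$.*

*(a) The smallest $\beta$ for which $R_I\le\beta\sqrt{V_I}$ can be guaranteed on all intervals is $(1+o(1))(T/3)^{1/4}$.*

*(b) If $3\sqrt\Lambda\le D=o(T^{1/4})$, the smallest $L$ for which $R_I\le D\sqrt{Q_I}+L\,G_I$ can be guaranteed on all intervals is $(1+o(1))\sqrt T$.*

*(c) Let $\alpha\le\beta$ and $\alpha/\Lambda\to\infty$. Regret $\alpha\sqrt{V_I}$ on prefixes and $\beta\sqrt{V_I}$ on all intervals requires $\alpha^2(2\beta^2-\alpha^2)\ge(1-o(1))T/3$. Every such pair with $\alpha^2(2\beta^2-\alpha^2)=T/3$ is attained up to a factor $1+o(1)$.*

**Remark 2 (Source of the price).** The proof of Lemma 1 applies to any thresholds available before $p_t$ is chosen. If $b_t$ were announced in advance, taking $\tau_t^a=b_t$ would give $\mu_t=0$ and logarithmic overhead. The polynomial price is therefore caused by not knowing the range of the next round. Since two experts amount to linear optimization on a segment, the lower bounds also apply to online convex optimization on bounded domains.

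## 5 Conclusion

Large learning rates can be readmitted after a shock, but the worst-case adaptation lag is $(1+o(1))\sqrt T$ rounds. Requiring every interval bound to use only its own loss scale costs a factor $(1+o(1))(T/3)^{1/4}$. Gradual probation attains each constant with the corresponding choice of $q$. Linear back-off attains both orders at once, up to additive logarithmic terms, and is faster on benign streams.

Our results are theoretical, and we have not evaluated the schedules empirically. The lower bounds with exact constants use many widely separated magnitudes. The exact constants under a prescribed ratio between the largest and smallest magnitude remain open.

## A Missing Proofs

### A.1 Proof of Lemma 1

**Total weight.** Fix $t$ and $a$ with $b_t\le\tau_t^a$, and let $\eta\in\mathcal J_t^a$. Abbreviate $x=x_t^a(i)$, $z=z_t^a(i)$ and $y=x-z=\langle m_t,p_t^a-\mathbf e_i\rangle$. Then $\eta|z|\le\eta b_t\le\frac12$.

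We use $e^{v-v^2}\le1+v$ for $v\ge-\frac12$, and $e^v(1-v)\le1$ for all $v$. These give
$$
e^{\eta x-\eta^2z^2}\le e^{\eta y}(1+\eta z)=e^{\eta y}(1-\eta y)+\eta e^{\eta y}x\le1+\eta e^{\eta y}x .
$$
Multiply by $w_t(i,\eta)$ and sum over $i$ and $\eta\in\mathcal J_t^a$. By Step 2, the last term sums to a multiple of $\sum_ip_t^a(i)x_t^a(i)=0$. Since $g_t^a=0$ for all other rates,
$$
\sum_{i,\eta}w_t(i,\eta)e^{g_t^a(i,\eta)}\le\sum_{i,\eta}w_t(i,\eta).
$$
This also holds after an overflow, when $g_t^a$ vanishes identically.

By Jensen's inequality over $a$, the multiplicative part of Step 5 does not increase the total weight. The additive part contributes at most $K(3\log_2T+3)$ per round. Hence every weight is at most $e^\Lambda$.

**Choice of a rate.** The lemma is trivial if $G_I=0$, so assume $G_I>0$. Let $\eta$ be the power of two in $(\bar\eta/2,\bar\eta]$, where
$$
\bar\eta=\min\Big\{\frac1{2\gamma N(I)},\sqrt{\frac\Lambda{Q_I}}\Big\}\ge\frac1{2T^{3/2}G_I}
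$$
and $\Lambda/0=\infty$. Let $t_0$ be the first round of $I=[t_1,t_2]$ with $b_{t_0}\ge G_I/T$. Then $\frac1{4T^3}\le\eta b_{t_0}\le1$, so $w_{t_0+1}(i,\eta)\ge1$ for every $i$. Therefore
$$
\sum_{t=t_0+1}^{t_2}\sum_a\pi_t(a)g_t^a(i,\eta)\le\ln w_{t_2+1}(i,\eta)\le\Lambda. \tag{2}
$$

**Regret.** The regret to $i$ in round $t$ is $\sum_a\pi_t(a)x_t^a(i)$, and $x_t^a(i)\le b_t$. The rounds $t_1,\dots,t_0$ contribute at most $2G_I$.

For later rounds, (2) shows that the pairs $(t,a)$ whose indicator in Step 4 equals 1 contribute at most $\Lambda/\eta+\eta Q_I$. If the indicator equals 0, then $b_t>\tau_t^a$ or $\tau_t^a>\frac1{2\eta}\ge\gamma N(I)$. These pairs contribute at most $\sum_t\mu_tb_t$. Finally,
$$
2G_I+\frac\Lambda\eta+\eta Q_I\le 2G_I+4\gamma\Lambda N(I)+3\sqrt{\Lambda Q_I}\le5\gamma\Lambda N(I)+3\sqrt{\Lambda Q_I}.\qquad\blacksquare
$$

### A.2 Proof of Theorem 2

**The two costs.** For $t\in I$, let $a_t$ be the largest $a\in\{1,\dots,t-t_1\}$ with $b_t>\tau_t^a$, or $a_t=0$ if there is none. Put $W_t=[t-a_t,t-1]\subseteq I$, so that $N(W_t)\le b_t/\gamma$. Define
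$$
\omega_t=\pi_t(\{a\le a_t\}),\qquad\lambda_t=\pi_t(\{a>t-t_1\}).
$$
A window contained in $I$ has $\tau_t^a\le\gamma N(I)$. Hence $\mu_t\le\lambda_t+\omega_t$.

The sequence $A_s$ is increasing, and $\sigma_s-\sigma_{s-1}=\frac{2/c}{\sigma_s+\sigma_{s-1}}\ge\frac1{A_s}$. Therefore
$$
\omega_t^q\le a_t/A_t\le\sigma_t-\sigma_{t-a_t}. \tag{3}
$$

**Separating overlapping windows.** Let $E_0=I$ and $E_{k+1}=\bigcup_{t\in E_k}W_t$. By induction, these sets are nested. Their maxima strictly decrease, so they are eventually empty. Thus the sets $F_k=E_k\setminus E_{k+1}$ partition $I$.

Summing $N(W_t)^{q'}\le(b_t/\gamma)^{q'}$ over $t\in E_k$ gives $N(E_{k+1})\le N(E_k)/\gamma$. For $q'=\infty$, take maxima instead. Hence $N(F_k)\le\gamma^{-k}N(I)$.

If $s<t$ both belong to $F_k$, then $s\notin W_t$, so $t-a_t>s$. The increments in (3) therefore concern disjoint time spans, and
$$
\sum_{t\in F_k}\omega_t^q\le\sigma_{t_2}-\sigma_{t_1}.
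$$
Hölder's inequality yields
$$
\sum_{t\in F_k}\omega_tb_t\le\gamma^{-k}(\sigma_{t_2}-\sigma_{t_1})^{1/q}N(I). \tag{4}
$$

**Prefixes.** Suppose $t_1=1$. Then every window has $\tau_t^a\le\gamma N(I)$. A window reaching before round 1 can overflow only if $b_t>\gamma\max_{s<t}b_s$. The values $b_t$ in such rounds at least double each time, so they sum to at most $2G_I$.

Summing (4) over $k$ and using $\frac\gamma{\gamma-1}\le1+\frac2\gamma$, we obtain
$$
\sum_{t\in I}\mu_tb_t\le\Big(1+\frac2\gamma\Big)(\sigma_{t_2}-\sigma_0)^{1/q}N(I)+2G_I .
$$
Lemma 1 gives the claim for prefixes.

**General intervals.** Let $u$ be the last round of $I$ with $\lambda_u>0$. It exists because $\lambda_{t_1}=1$, and it satisfies $u-t_1<A_u$. For $t\le u$, we have $\lambda_t^q\le\phi((t-t_1)/A_u)$. Since $\phi$ is decreasing,
$$
\sum_{t\in I}\lambda_t^q\le1+A_u\int_0^1\phi=1+\sigma_u. \tag{5}
$$

Let $F'$ consist of the rounds of $F_0$ up to $u$, together with the first round of $F_0$ after $u$ if there is one. Let $F''=F_0\setminus F'$. Applying (3) to the rounds up to $u$ and $\omega_t\le1$ to the extra round gives
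$$
\sum_{t\in F'}\omega_t^q\le1+\sigma_u-\sigma_{t_1}=1+\frac{2(u-t_1)}{c(\sigma_u+\sigma_{t_1})}\le3 .
$$
Thus $\sum_{t\in F'}\omega_tb_t\le3N(I)$.

Every $t\in F''$ has $t-a_t>u$, so $\sum_{t\in F''}\omega_t^q\le\sigma_{t_2}-\sigma_u$. Moreover, $F''$ is disjoint from the support of $\lambda$. Together with (5), a single application of Hölder's inequality gives
$$
\sum_{t\in I}\lambda_tb_t+\sum_{t\in F''}\omega_tb_t\le\big((1+\sigma_u)+(\sigma_{t_2}-\sigma_u)\big)^{1/q}N(I)\le\big(1+\sigma_{t_2}^{1/q}\big)N(I).
$$
Adding the contribution of $F'$ and the bounds (4) for $k\ge1$, we obtain
$$
\sum_{t\in I}\mu_tb_t\le\Big[\Big(1+\frac2\gamma\Big)\sigma_{t_2}^{1/q}+4\Big]N(I).
$$
Since $4\le\gamma\Lambda$, Lemma 1 completes the proof. $\blacksquare$

### A.3 Proof of Theorem 3

**Number of strikes.** Let $s_1<\dots<s_n$ be the strikes. The $k$-th strike has a window of length $k$ containing no earlier strike. Hence the blocks $[s_k-k,s_k]$ for $k\ge2$ are disjoint and lie in $[T]$.

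Let $h=\lfloor n/2\rfloor$. The shortened blocks $[s_k-h,s_k]$ of the last $h$ strikes show that $H\ge h$. Consequently, $n\le2H+1$ and $h_t\le2H+2$ for all $t$.

**Regret.** Let $B$ be the sum of the $2H+2$ largest values of $b_t$ in $I$, or of all of them if $I$ is shorter. Only the first $2H+2$ rounds of $I$ can have a window reaching outside $I$. They contribute at most $B$ to $\sum_t\mu_tb_t$.

Group each overflow with the most recent strike at or before it. There are at most $n$ groups. The window of an overflow that is not a strike contains its group's strike, and therefore all earlier members of the group. Thus $b_t$ at least doubles from one member to the next.

The members of a group that lie in $I$ sum to at most twice the largest of them. All overflows in $I$ therefore contribute at most $2B$. Apply Lemma 1 with $N(I)=G_I$, and use
$$
B\le\min\{(2H+2)G_I,\sqrt{(2H+2)V_I}\}.\qquad\blacksquare
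$$

### A.4 Proof of Theorem 4

Give experts $2,\dots,K$ identical losses and treat them as one expert. If $p_t(1)\le\frac12$, set $\ell_t=(0,1)$. Otherwise, set $\ell_t=(\frac1{2n},0)$. The regret to expert 1 is at least $\frac12$ in a round of the first kind, and at least $-\frac1{4n}$ in a round of the second kind.

If (i) fails, the $k$-th round of the first kind occurs by time $nk$. The prefix ending there has
$$
R_I\ge\frac k2-\frac{nk}{4n}=\frac k4,\qquad V_I\le k+\frac{nk}{4n^2}\le2k.\qquad\blacksquare
$$

### A.5 Proof of Theorem 5

As in A.4, it suffices to use two experts. Fix $\sigma_0\ge0$, $\varepsilon\in(0,1)$ and $\delta\in[0,\frac1{12}]$. Put $c'=(1/c-\delta)^{-1}\in[2,12]$.

**Moves.** For $j\ge0$, let $f_j$ be expert 1 if $j$ is even and expert 2 otherwise. After $p_t$ is chosen, a *level-$j$ move* is defined as follows. With $y=1-p_t(f_j)$, it gives loss 0 to $f_j$ and loss $\varepsilon^jy^{q-1}$ to the other expert, where $0^0=1$. Its *score* is $y^q$. The move adds exactly $\varepsilon^jy^q$ to the regret against $f_j$.

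**The adversary.** It maintains a level $j$, a number $S$, and a starting round $s$. Initially $j=0$, $S=\sigma_0$ and $s=1$. It plays in cycles, and at the start of each cycle it sets
$$
A=\lceil c'(S+2)\rceil\le c'(S+3).
$$
In the $a$-th round of the cycle, for $a=1,\dots,A$, it acts as follows.

- If a level-$j$ move would score at least $\max\{\delta,a/A\}$, it makes that move, adds the score to $S$, and ends the cycle.
- Otherwise, it makes a level-$(j+1)$ move.

If all $A$ moves have level $j+1$, the cycle ends with a *descent*. The adversary then increases both $j$ and $S$ by one, and resets $s$ to the first round of this cycle.

**Invariant.** At the end of a cycle, let $I$ run from $s$ to the current round. It contains only moves of levels $j$ and $j+1$. Let $\Sigma$ be the total score of its level-$j$ moves. We claim that
$$
\text{either } j=0,\ s=1,\ \Sigma=S-\sigma_0,\qquad\text{or } j\ge1,\ \Sigma\ge S. \tag{6}
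$$

A cycle without a descent adds the same amount to $S$ and $\Sigma$. Now consider a cycle with a descent, and use the values of $j$ and $S$ from its start. In its $a$-th round, $y=1-p_t(f_j)$ satisfies $y^q<\max\{\delta,a/A\}$, and the move made scores $(1-y)^q$. The total score of the cycle is therefore at least
$$
\sum_{a=1}^A\phi\big(\max\{\delta,a/A\}\big)\ge\sum_{a=1}^A\phi(a/A)-\delta A\ge\frac Ac-1-\delta A=\frac A{c'}-1\ge S+1 .
$$
This proves (6).

**Progress.** A completed cycle of length $a$ increases $S$ by at least $a/A$. It therefore increases $(S+3)^2$ by at least $2(S+3)a/A\ge2a/c'$.

Consider the end of the last cycle completed by round $T$, or time 0 if there is none. Fewer than $c'(S+3)$ rounds remain. Hence
$$
(S+4)^2\ge(S+3)^2+2(S+3)\ge\sigma_0^2+2T/c'. \tag{7}
$$
From now on, $j$, $I$, $S$ and $\Sigma$ refer to this moment.

Each level-$(j+1)$ move has range at most $\varepsilon^{j+1}$. For $q>1$, we have $(y^{q-1})^{q'}=y^q$. Thus, whenever $\Sigma>0$,
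$$
R_I\ge\varepsilon^j(\Sigma-T\varepsilon),\qquad 0<N(I)\le\varepsilon^j\big(\Sigma^{1/q'}+T\varepsilon\big). \tag{8}
$$
This also holds for $q=1$, where $N(I)=\varepsilon^j$.

**Part (a).** Take $\delta=0$ and $\sigma_0=\beta^q-\alpha^q$. Suppose that
$$
\sqrt{\sigma_0^2+2T/c}=\beta^q+4+\xi\quad\text{for some }\xi>0 .
$$
By (7), $S\ge\beta^q+\xi>\sigma_0$, so at least one cycle was completed. By (6), either $I$ is a prefix with $\Sigma\ge\alpha^q+\xi$, or $\Sigma\ge\beta^q+\xi$.

In both cases, $\Sigma\in[\xi,T]$. On this range, the lower bound on $R_I/N(I)$ from (8) converges uniformly to $\Sigma^{1/q}$ as $\varepsilon\to0$. A sufficiently small $\varepsilon$, fixed in advance, thus contradicts one of the two guarantees. It follows that
$$
(\beta^q+4)^2-(\beta^q-\alpha^q)^2\ge2T/c,
$$
and factoring the left-hand side gives (a).

**Part (b).** Take $\sigma_0=0$, $\varepsilon=T^{-2}$, and a fixed $\delta\in(0,\frac1{12}]$. By (6) and (7), $\Sigma\ge\sqrt{2T/c'}-4$.

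If $j\ge1$, the descent that opens $I$ contains at most $c'(\Sigma+3)$ moves. Every other level-$j$ move in $I$ scores at least $\delta$. Therefore
$$
V_I\le\varepsilon^{2j}\big(c'(\Sigma+3)+\Sigma/\delta+T\varepsilon^2\big)=O(\varepsilon^{2j}\Sigma/\delta).
$$
Combining the assumed guarantee with (8) gives
$$
\Sigma-T^{-1}\le O\big(D\sqrt{\Sigma/\delta}\big)+\beta\big(\Sigma^{1/q'}+T^{-1}\big).
$$
Since $D=o(T^{1/4})=o(\sqrt\Sigma)$, we obtain
$$
\beta\ge(1-o(1))\Sigma^{1/q}\ge(1-o(1))(2T/c')^{1/(2q)} .
$$
This holds for every fixed $\delta$, and $c'\to c$ as $\delta\to0$. $\blacksquare$

### A.6 Proof of Corollary 6

For the upper bounds in (a) and (b), apply Theorem 2 with $\sigma_0=0$ and $\gamma=(T^{1/4}/\Lambda)^{1/2}$. Then $\gamma\to\infty$ and $\gamma\Lambda=o(T^{1/4})$. For $q=2$, we have $\sigma_T^{1/2}=(T/3)^{1/4}$, and $3\sqrt{\Lambda Q_I}=o(T^{1/4})\sqrt{V_I}$. For $q=1$, we have $\sigma_T=\sqrt T$.

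The lower bound in (a) is Theorem 5(a) with $q=2$ and $\alpha=\beta$. The lower bound in (b) is Theorem 5(b) with $q=1$.

The necessary condition in (c) follows from Theorem 5(a), because $2\beta^2-\alpha^2\ge\alpha^2\to\infty$. For a pair on the curve, take $q=2$, $\sigma_0=\beta^2-\alpha^2$ and $\gamma=\sqrt{\alpha/\Lambda}$. Then $\sigma_T=\beta^2$ and $\sigma_T-\sigma_0=\alpha^2$. Since $\gamma\to\infty$ and $\gamma\Lambda=o(\alpha)$, Theorem 2 gives both bounds up to a factor $1+o(1)$. $\blacksquare$
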